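# How Much Noise Can Momentum Tolerate? The Complexity of Convex Optimization from Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many noisy function values are needed to minimize a smooth, strongly convex function in high dimension. Let $n$ be the dimension, $\kappa$ the condition number, $\sigma^2$ the noise variance and $\epsilon$ the target accuracy. When $\sigma\le\epsilon/\sqrt{n\kappa}$, a momentum method based on block finite differences retains its noise-free cost of order $n\sqrt\kappa\log(1/\epsilon)$. We prove that this threshold is sharp for all algorithms, up to logarithmic factors. Above it, the optimal number of evaluations is
$$\kappa n^{3/2}\,\frac{\sigma}{\epsilon}+\kappa n^2\,\frac{\sigma^2}{\epsilon^2},$$
again up to logarithmic factors. The term linear in $\sigma$ requires a new kind of lower bound. We construct a convex function whose own Taylor remainder acts as additional measurement noise, whatever differencing scheme is used.

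## 1 Introduction

### 1.1 Brief Literature Review

Consider a $C^2$ function $J:\mathbb R^n\to\mathbb R$ whose Hessian is bounded above and below, and which can be accessed only through noisy measurements of its values. Kiefer and Wolfowitz [1] and Blum [2] proposed to minimize $J$ by descending along finite differences. Reddy and Vidyasagar [3] study this method when only a block of coordinates is updated at each step. In their experiments, momentum methods cope with noisy gradients but diverge when the gradient is approximated from slightly noisy function values. This raises the question of whether better tuning could preserve acceleration, or whether noise in the function values rules it out for every algorithm.

One line of work treats the condition number as a constant. The optimal error after $T$ measurements then has order $T^{-1/2}$ [4], and the number of measurements needed has order $n^2\sigma^2/\epsilon^2$ [5, 6]. Sharp rates under higher smoothness are given in [7]. These lower bounds do not grow with $\kappa$, so they cannot decide whether acceleration is possible.

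A second line of work assumes exact measurements. Momentum then achieves $O(n\sqrt\kappa\log(1/\epsilon))$ evaluations [8], and lower bounds of order $n\sqrt\kappa$ have recently been obtained in high dimension [9, 10]. The tolerable size of adversarial errors is studied in [11], and admissible noise for highly smooth functions in [12].

The work closest to ours is that of Rajaraman and Han [13]. For Lipschitz convex functions and noise of unit variance, they prove a lower bound of order $\min\{n^{5/2}/\epsilon^2,n^2/\epsilon^4\}$. Their functions reveal the minimizer only inside a thin tube around the graph of an unknown linear map.

To our knowledge, no earlier lower bound for the smooth, strongly convex class captures the joint effect of noise and conditioning, or locates the noise level at which acceleration ends.

### 1.2 Contributions of the Present Paper

The answer is governed by the ratio
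$$s:=\sqrt n\,\sigma/\epsilon .$$
In high dimension, and ignoring logarithms, there are three regimes.

| Noise level | Evaluations | Status |
|---|---|---|
| $s\le\kappa^{-1/2}$ | $n\sqrt\kappa$ | the noise-free rate is attained |
| $\kappa^{-1/2}\le s\le1$ | $\kappa n^{3/2}\sigma/\epsilon$ | proved optimal here |
| $s\ge1$ | $\kappa n^2\sigma^2/\epsilon^2$ | proved optimal here |

In the last regime, we improve the lower bounds of [5, 6] by the factor $\kappa$. For this we adapt the hidden tube of [13] to smooth, strongly convex functions.

The main contribution is the middle regime, which determines the threshold. A finite difference with a small increment amplifies the noise, while one with a large increment suffers from the Taylor remainder. Balancing the two errors is classical; see [14]. However, the remainder is a fixed function, and an algorithm might learn it or cancel it by extrapolation. We show that in the worst case this gains at most a logarithmic factor.

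To do so, we add a multiscale random field to the walls of the tube. The curvature of the walls keeps the function convex. An interpolation inequality (Lemma 3) shows that the field conceals the slope along the tube on an arbitrary, adaptively chosen set of points.

Three steps of the proof have precedents. The trace argument in Lemma 2 is related to Vybíral's variant of the Schur product theorem [15]. Lemma 4 is in the spirit of the orthogonal vector game of [16]. Mutual information is bounded through a logarithmic Sobolev inequality as in [17].

The matching algorithm combines known ingredients: spherical smoothing [18], a variance bound from the Poincaré inequality [19], and accelerated stochastic approximation [20, 21]. No result of [3] is used.

## 2 Complexity Theorems for Noisy Function Measurements

Let $\mathcal C(\kappa,\Delta)$ consist of the $C^2$ functions $J:\mathbb R^n\to\mathbb R$ with
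$$I_n\le\nabla^2J(\theta)\le\kappa I_n\quad\forall\theta,\qquad J(0)-J^*\le\Delta, \tag{1}$$
where $J^*=J(\theta^*)$ is the minimum value. Any pair of Hessian bounds with ratio $\kappa$ reduces to (1) by rescaling $\theta$.

At time $t$, an algorithm chooses any point $\theta_t\in\mathbb R^n$, using past measurements and a random seed. It receives
$$y_t=J(\theta_t)+\sigma\xi_t,$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian variables. After $T$ measurements it outputs $\hat\theta$. The algorithm may know $n,\kappa,\Delta,\sigma,\epsilon$. Let $T^*$ be the least positive integer $T$ for which some algorithm achieves
$$P\{J(\hat\theta)-J^*\le\epsilon\}\ge2/3\qquad\forall J\in\mathcal C(\kappa,\Delta).$$

Throughout, $s=\sqrt n\sigma/\epsilon$ and $\Lambda=\log(n\kappa)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Norms are Euclidean or spectral unless indicated.

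**Theorem 1.** *There are absolute constants $n_0,\kappa_0,c$ such that, if $n\ge n_0$, $\kappa\ge\kappa_0$ and $\Delta\ge2000\epsilon$, then*
$$T^*\ge c\min\left\{n\kappa\left(\frac{s}{\Lambda^{3/2}}+s^2\right),\ \frac{n^2}{\Lambda}+n^{3/2}s^2\right\}. \tag{2}$$

For the upper bound, fix a block size $b\in\{1,\dots,n\}$. Given a point $w$ and an increment $h$, draw the first $b$ vectors $a_1,\dots,a_b$ of a uniformly random orthonormal basis. Let $y_i^\pm$ be measurements at $w\pm ha_i$, and put
$$g(w)=\frac nb\sum_{i=1}^b\frac{y_i^+-y_i^-}{2h}\,a_i. \tag{3}$$
This is the block Kiefer–Wolfowitz estimate in a random coordinate frame.

**Theorem 2.** *Suppose $n\ge2$, $\kappa\ge1$ and $\Delta\ge2\epsilon$. For every block size $b$, a restarted momentum method based on (3) achieves $E[J(\hat\theta)]-J^*\le\epsilon/3$ on $\mathcal C(\kappa,\Delta)$ using at most*
$$C\left[n\sqrt\kappa\,\log(\Delta/\epsilon)+n\kappa(s+s^2)\right] \tag{4}$$
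*measurements. In particular, (4) is an upper bound for $T^*$.*

Comparing (2) and (4) gives the following.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(i) Write $\sigma=A\epsilon/\sqrt{n\kappa}$. If $A\le1$, then $T^*\le Cn\sqrt\kappa\log(\Delta/\epsilon)$. If $A\ge1$, then*
$$T^*\ge c\Lambda^{-3/2}\min\{A\,n\sqrt\kappa,\ n^2\}.$$

*(ii) Suppose $s\ge\kappa^{-1/2}$, and either $\kappa\le\sqrt n$ or $\kappa(s+s^2)\le n$. Then*
$$c\Lambda^{-3/2}\le\frac{T^*}{n\kappa(s+s^2)}\le C\log(\Delta/\epsilon).$$

*(iii) Suppose $\kappa\le\sqrt n$. For all sufficiently small $\epsilon$, with the other parameters fixed,*
$$c\,\kappa n^2\sigma^2/\epsilon^2\le T^*\le C\,\kappa n^2\sigma^2/\epsilon^2 .$$

The results also cover convex functions with $0\le\nabla^2J\le LI_n$ and $\|\theta^*\|\le R$. Put $Q=LR^2/\epsilon$, and assume that $Q$ exceeds an absolute constant. Then (2) and (4) hold with $Q$ in place of both $\kappa$ and $\Delta/\epsilon$. For (2), note that this class contains a rescaled copy of $\mathcal C(Q/4000,2000\epsilon)$. For (4), add $\epsilon\|\theta\|^2/(2R^2)$ to the objective and solve to accuracy $\epsilon/2$.

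## 3 Proofs

### 3.1 Some Preliminaries on Gaussian Fields and Matrices

Fix an integer $q\ge0$, and define scales and amplitudes
$$r_j=2^{j-q},\qquad A_j=\sigma2^{3j/2},\qquad 0\le j\le q.$$
Let $\Phi_0,\dots,\Phi_q$ be independent centered Gaussian fields on $\mathbb R^m$ with covariance $\exp(-\|p-p'\|^2/4)$. We take their versions with smooth sample paths. Set
$$\Psi_q(p)=\sum_{j=0}^qA_j\Phi_j(p/r_j).$$
For a $C^2$ function $\Psi$, let $\|\Psi\|_*$ be the supremum of $\max\{|\Psi|,\|\nabla\Psi\|,\|\nabla^2\Psi\|\}$ over the unit ball.

**Lemma 1.** $E\|\Psi_q\|_*^2\le C\sigma^2r_0^{-4}\,m\log(2/r_0)$.

*Proof.* Fix $k\in\{0,1,2\}$. For $\|p\|\le1/r_j$ and $\|a\|=1$, let $X_{p,a}$ be the $k$-th derivative of $\Phi_j$ at $p$ in the direction $a$. Then
$$EX_{p,a}^2\le C,\qquad E(X_{p,a}-X_{p',a'})^2\le C(\|p-p'\|^2+\|a-a'\|^2).$$
The constants do not depend on $m$, because these expectations involve only the restriction of $\Phi_j$ to an affine subspace of dimension at most three.

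In the canonical metric of this process, the index set therefore has diameter at most $C$, and covering numbers $\mathcal N(t)\le(C/(r_jt))^{2m}$ for $t$ below the diameter. We apply Dudley's bound $E\sup X\le C\int\sqrt{\log\mathcal N(t)}\,dt$ and the inequality $\operatorname{Var}(\sup|X|)\le\sup EX^2$; see [22]. They give
$$E\sup|X|^2\le Cm\log(2/r_j).$$
Rescaling the argument by $r_j$ multiplies the derivatives by at most $r_j^{-2}$. Finally,
$$\sum_jA_jr_j^{-2}=\sigma r_0^{-2}\sum_j2^{-j/2}\le C\sigma r_0^{-2},$$
and the claim follows from the triangle inequality in $L^2$. ∎

For points $p_1,\dots,p_N\in\mathbb R^m$, let $\Gamma_r$ be the matrix with entries $\exp(-\|p_t-p_{t'}\|^2/(4r^2))$. Noisy measurements of $\Psi_q$ at these points have covariance matrix
$$\Gamma=\sigma^2I_N+\sum_{j=0}^qA_j^2\Gamma_{r_j}. \tag{5}$$
Below, $\omega$ and $\omega'$ are independent standard Gaussian vectors in $\mathbb R^m$.

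**Lemma 2.** *Let $Z:\mathbb R^m\to\mathbb R^m$ be measurable, with $\|Z(x)\|\le M$ for all $x$. For every $r>0$ and every $N\times m$ matrix $\lambda$ with rows $\lambda_t$,*
$$\sum_{t=1}^N\langle\lambda_t,EZ(p_t+r\omega)\rangle\le M\sqrt N\,\big[\operatorname{tr}(\lambda^\top\Gamma_r\lambda)\big]^{1/2}.$$

*Proof.* Let $\phi_t\in L^2(\mathbb R^m)$ be the square root of the density of $p_t+r\omega$. A Gaussian integral gives $\langle\phi_t,\phi_{t'}\rangle^2=(\Gamma_r)_{tt'}$.

Let $\Pi$ be the orthogonal projection onto the span of the $\phi_t$. Let $Z_i$ denote multiplication by the $i$-th component of $Z$, and put $S_i=\sum_t\lambda_{ti}\,\phi_t\otimes\phi_t$. The left side of the claim equals $\sum_i\operatorname{tr}(S_iZ_i\Pi)$. The Hilbert–Schmidt norms satisfy
$$\sum_i\|S_i\|_{HS}^2=\operatorname{tr}(\lambda^\top\Gamma_r\lambda),\qquad \sum_i\|Z_i\Pi\|_{HS}^2=\sum_\psi\int\|Z\|^2\psi^2\le NM^2,$$
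where $\psi$ runs over an orthonormal basis of the range of $\Pi$. Now apply the Cauchy–Schwarz inequality. ∎

The next lemma is the central estimate. Against the background $\Psi_q$, a Lipschitz signal of amplitude one is, up to a logarithm, no more visible than a signal of amplitude $r_0$ against the measurement noise alone. No separation between the points is assumed.

**Lemma 3.** *Let $G$ be an $N\times m$ matrix whose rows satisfy $\|g_t\|\le1$ and $\|g_t-g_{t'}\|\le\|p_t-p_{t'}\|$ for all $t,t'$. Then*
$$\operatorname{tr}(G^\top\Gamma^{-1}G)\le CN\,\frac{r_0^2}{\sigma^2}\log\frac{2N}{r_0}.$$

*Proof.* Put $\ell=\sqrt{\log(2N/r_0)}$. Define $\hat g(x)=g_t$, where $p_t$ is the point nearest to $x$, with ties broken by index.

If $\|p_{t'}-p_t\|=d$, then $p_t+r\omega$ is at least as close to $p_{t'}$ as to $p_t$ with probability at most $\exp(-d^2/(8r^2))$. A union bound gives, for all $t$ and $r>0$,
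$$P\{\|\hat g(p_t+r\omega)-g_t\|>4\ell r\}\le Ne^{-2\ell^2}\le r_0^2. \tag{6}$$

Let $[x]_M$ equal $x$ if $\|x\|\le M$, and zero otherwise. Define $Z_q=\hat g$ and
$$Z_j(x)=E\Big(\big[\hat g(x)-\hat g(x+\sqrt3\,r_j\omega')\big]_{12\ell r_j}\Big),\qquad j<q.$$
Then $\|Z_j\|\le12\ell r_j$ everywhere, for every $j\le q$.

Write $\bar g_{t,j}=E\hat g(p_t+r_j\omega)$. The vector $r_j\omega+\sqrt3r_j\omega'$ has the law of $r_{j+1}\omega$. By (6), when $x=p_t+r_j\omega$ the truncation is active with probability at most $2r_0^2$. Hence
$$\|EZ_j(p_t+r_j\omega)-(\bar g_{t,j}-\bar g_{t,j+1})\|\le4r_0^2,\qquad j<q.$$
Also $\|g_t-\bar g_{t,0}\|\le4\ell r_0+2r_0^2$. Telescoping, and using $qr_0\le1$, we obtain
$$g_t=e_t+\sum_{j=0}^qEZ_j(p_t+r_j\omega),\qquad\|e_t\|\le C\ell r_0.$$

Lemma 2 and the Cauchy–Schwarz inequality now give, for every $\lambda$,
$$\begin{aligned}
\operatorname{tr}(\lambda^\top G)&\le C\ell\sqrt N\Big(r_0\|\lambda\|_F+\sum_jr_j[\operatorname{tr}(\lambda^\top\Gamma_{r_j}\lambda)]^{1/2}\Big)\\
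&\le C\ell\sqrt N\Big(\frac{r_0^2}{\sigma^2}+\sum_j\frac{r_j^2}{A_j^2}\Big)^{1/2}[\operatorname{tr}(\lambda^\top\Gamma\lambda)]^{1/2}.
\end{aligned}$$
Since $r_j^2/A_j^2=2^{-j}r_0^2/\sigma^2$, the choice $\lambda=\Gamma^{-1}G$ completes the proof. ∎

The last preliminary result says that limited information about a Gaussian matrix reveals only a few directions near its graph. From now on $\eta=10^{-3}$, and $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 4.** *Let $m$ be sufficiently large, and let $W$ be an $m\times m$ matrix with independent $N(0,1/m)$ entries. Suppose $I(W;Y)\le\eta^2m^2/2$. Let $\mathcal D$ be a finite nonempty list of pairs $(u,v)\in\mathbb R^m\times\mathbb R^m$ determined by $Y$. Then, with probability at least $1-\eta$, there is an orthogonal projection $P$ with $\dim\ker P\le\eta m$ such that*
$$\|Pv\|\le10\|u-Wv\| \tag{7}$$
*fails for less than a fraction $e^{-m/2}$ of the list.*

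*Proof.* Put $k=\lceil\eta m\rceil$. Consider only projections whose kernels are spanned by fewer than $k$ of the vectors $v$ in the list. Let $\mathcal B$ be the set of $(W,Y)$ for which none of them has the required property.

Fix $Y$, and draw $k$ entries $(u^i,v^i)$ of the list uniformly and independently. Let $d_i$ be the distance from $v^i$ to the span of $v^1,\dots,v^{i-1}$. Let $\mathcal A$ be the event that $10\|u^i-Wv^i\|<d_i$ for all $i$. If $(W,Y)\in\mathcal B$, then $\mathcal A$ has probability at least $e^{-mk/2}$ over the draws.

Now fix the draws, and sample $W$ from its marginal law. If some $d_i$ is zero, then $\mathcal A$ is impossible. Otherwise, given $Wv^1,\dots,Wv^{i-1}$, the vector $Wv^i$ is Gaussian with covariance $d_i^2I_m/m$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so this vector falls in a prescribed ball of radius $d_i/10$ with probability at most $(\sqrt e/10)^m\le e^{-3m/2}$. Thus $\mathcal A$ has probability at most $e^{-3mk/2}$.

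It follows that $\mathcal B$ has probability at most $e^{-mk}$ under the product of the laws of $W$ and $Y$. The data processing inequality then gives, under their joint law,
$$mk\,\Pr(\mathcal B)\le I(W;Y)+\log2 .$$
Hence $\Pr(\mathcal B)\le\eta$ for large $m$. ∎

### 3.2 Proof of Theorem 1

We take $n=2m$ and write $\theta=(u,v)$. For odd $n$, add the known term $\theta_n^2/2$ to the functions below.

**Step 1: The objective functions.** Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one on the ball of radius $1/2$ and to zero outside the unit ball. Its first two derivatives are bounded by absolute constants in every dimension.

Let $\beta(0)=\beta'(0)=0$, where $\beta''$ is continuous and nondecreasing, vanishes on $[0,1/4]$, and equals $4$ on $[3/8,\infty)$. The Hessian of $\beta(\|\theta\|)$ lies between $0$ and $4I_n$, and is at least $I_n$ when $\|\theta\|\ge1/2$.

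Let $K\ge1$, and let $\delta\le10^{-3}$ and $C_0$ be absolute constants chosen below. Draw independently:

- a matrix $W$ as in Lemma 4;
- a vector $z\sim N(0,\delta^2I_m/m)$;
- a field $\Psi$, which is either zero or some $\Psi_q$, and satisfies
$$E\|\Psi\|_*^2\le\delta^6/100. \tag{8}$$

With $p=\sqrt K(u-Wv)$, define
$$\begin{aligned}
H(p,v)&=\sqrt{1+\|p\|^2}+\chi(p)\,[\Psi(p)-\langle z,v\rangle],\\
J_0(\theta)&=\|\theta\|^2+C_0K\beta(\|\theta\|),\\
J(\theta)&=J_0(\theta)+\chi(\theta)H(p,v).
\end{aligned}$$
For large $m$, the event
$$\Omega_0=\{\|W\|\le3,\ \ \delta/2\le\|z\|\le2\delta,\ \ \|\Psi\|_*\le\delta^3\}$$
has probability at least $0.9$.

For $\|v\|\le1$, the second term of $H$ and its first two derivatives in $(p,v)$ are bounded by $C(\|\Psi\|_*+\|z\|)$, and they vanish for $\|p\|\ge1$. Fix $\delta$ so that this bound is at most $1/3$ on $\Omega_0$.

The Hessian of $\sqrt{1+\|p\|^2}$ lies between $0$ and $I_m$, and is at least $I_m/3$ on the unit ball. So, on $\Omega_0$, the second derivative of $H$ along $(\dot p,\dot v)$ lies between $-\|\dot v\|^2$ and $2\|\dot p\|^2+\|\dot v\|^2$. Viewed as a function of $\theta$ on the unit ball, $H$ therefore satisfies
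$$|H|+\|\nabla H\|\le C\sqrt K,\qquad -I_n\le\nabla^2H\le CKI_n.$$

This gives $\nabla^2J\ge I_n$ when $\|\theta\|\le1/2$. Elsewhere the Hessian of $\chi(\theta)H$ has norm at most $CK$, and a sufficiently large $C_0$ gives the same inequality. Thus, for an absolute constant $C_1\ge1$,
$$I_n\le\nabla^2J\le C_1KI_n\quad\text{on }\Omega_0.$$
We set $\kappa_0=C_1$, and always choose $1\le K\le\kappa/C_1$.

**Step 2: An accurate output is correlated with $z$.** Replacing $J(\theta)$ by $a^2J(\theta/a)$ preserves the Hessian bounds and corresponds to multiplying $\epsilon,\sigma,\Delta$ by $a^2$. We may therefore assume $\epsilon=\delta^2/1000$. Then $s$ is a constant multiple of $\sqrt n\sigma$.

Suppose $\Omega_0$ holds. Evaluating $J$ at $v=z/20$, $u=Wv$ gives
$$J^*\le J(0)-\|z\|^2/40\le J(0)-\delta^2/160.$$
For $\|\theta\|\le1/2$, we have
$$J(\theta)-J(0)\ge\|\theta\|^2-2\delta^3-\max\{\langle z,v\rangle,0\}. \tag{9}$$
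The right side is positive when $\|\theta\|=1/2$. By convexity, the set $\{J\le J(0)\}$ lies inside that sphere. Hence (9) gives $J(0)-J^*\le2\delta^2=2000\epsilon$, and so $J\in\mathcal C(\kappa,\Delta)$.

If $\hat\theta=(\hat u,\hat v)$ is $\epsilon$-optimal, then (9) also gives
$$\langle z,\hat v\rangle\ge\|\hat v\|^2+\delta^2/400\ge\delta\|\hat v\|/10,$$
and in particular $\hat v\ne0$. Put $\hat e=\hat v/\|\hat v\|$, with $\hat e=0$ if $\hat v=0$.

Run an algorithm that attains $T=T^*$ on the random function $J$, without conditioning on $\Omega_0$. Then
$$\Pr\{\langle z,\hat e\rangle\ge\delta/10\}\ge0.9\cdot\tfrac23=0.6. \tag{10}$$
Fix a value of the seed for which (10) holds. The algorithm is now deterministic. Let $Y=(y_1,\dots,y_T)$.

**Step 3: Information about $W$.** We claim that
$$I(W;Y)\le CT\min\left\{\log\Big(1+\frac{CK}{\sigma^2}\Big),\ \frac{K}{m\sigma^2}\right\}. \tag{11}$$

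The supremum of $|J-J_0|$ is at most $1+\sqrt K(1+\|W\|)+\|\Psi\|_*+\|z\|$. Therefore $E(y_t-J_0(\theta_t))^2\le\sigma^2+CK$. The Gaussian law maximizes entropy for a given second moment. So each measurement contributes at most $\frac12\log(1+CK/\sigma^2)$ to $I(W,z,\Psi;Y)$, which proves the first bound.

For the second bound, independence gives $I(W;Y)\le I(W;Y\mid z,\Psi)$. Fix $z$ and $\Psi$. The Gaussian logarithmic Sobolev inequality [22] states that a law with density $f$ relative to $N(0,I/m)$ has relative entropy at most $(2m)^{-1}E_f\|\nabla\log f\|^2$. Apply it to the posterior law of $W$, for which
$$\nabla_W\log f=\sigma^{-1}\sum_{t=1}^T\xi_t\nabla_WJ(\theta_t).$$
Under the joint law the summands are martingale differences, and
$$\|\nabla_WJ(\theta)\|_F\le C\sqrt K\,(1+\|\Psi\|_*+\|z\|)\qquad\forall\theta.$$
Taking expectations proves (11).

**Step 4: The posterior law of $z$.** Write $\theta_t=(u_t,v_t)$, $p_t=\sqrt K(u_t-Wv_t)$ and $\alpha_t=\chi(\theta_t)\chi(p_t)$. Given $W$ and the past, $y_t$ equals a known quantity plus
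$$\alpha_t[\Psi(p_t)-\langle z,v_t\rangle]+\sigma\xi_t .$$
Call $t$ *active* if $\alpha_t>0$. For such $t$, both $\|p_t\|$ and $\|v_t\|$ are at most one. Let $V$ have the active $v_t$ as its rows. Let $\Gamma$ be the matrix (5) for the active $p_t$, with $\Gamma=\sigma^2I$ when $\Psi=0$.

Each query is a function of earlier measurements. The likelihood of $(z,\Psi)$ is therefore the same as if the queries had been fixed in advance. Integrating out $\Psi$ shows that, given $(W,Y)$, the vector $z$ is Gaussian with some mean $\bar z$ and covariance
$$\Sigma=(m\delta^{-2}I_m+F)^{-1},\qquad 0\le F\le V^\top\Gamma^{-1}V. \tag{12}$$
The last inequality holds because dividing an active measurement by $\alpha_t$ leaves a noise variance $\sigma^2/\alpha_t^2\ge\sigma^2$. If no index is active, then $F=0$.

We show that the following statement contradicts (10).

> (∗) With probability at least $1-\eta$, there is an orthogonal projection $P$ with $\dim\ker P\le\eta m$ and $\operatorname{tr}(PFP)\le\eta m^2$.

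Put $B=I_m-m\delta^{-2}\Sigma$. Then $0\le B\le I_m$ and $B\le\delta^2F/m$. On the event in (∗), splitting the trace between the kernel and the range of $P$ gives $\operatorname{tr}B\le2\eta m$. Thus $E\operatorname{tr}B\le3\eta m$, and
$$E\|\bar z\|^2=\delta^2-E\operatorname{tr}\Sigma=\frac{\delta^2}mE\operatorname{tr}B\le3\eta\delta^2 .$$
Since $\hat e$ is determined by $Y$, for large $m$ we get
$$E\langle z,\hat e\rangle^2\le E\|\bar z\|^2+\delta^2/m\le4\eta\delta^2 .$$
By Markov's inequality, the probability in (10) is at most $400\eta=0.4$. This is the desired contradiction.

**Step 5: Three choices of parameters.** In each case below we derive (∗), provided that $c$ is small enough. The assumed bound on $T$ is therefore impossible.

*Case (a).* Take $\Psi=0$ and $K=\min\{\kappa/C_1,\sqrt n\}$, and suppose $T\le cKn^2\sigma^2$.

The second bound in (11) gives $I(W;Y)\le CcK^2n\le Ccn^2$. So Lemma 4 applies to the list of queries. An active query that satisfies (7) has $\|Pv_t\|^2\le100/K$. By (12),
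$$\operatorname{tr}(PFP)\le\frac T{\sigma^2}\Big(\frac{100}K+e^{-m/2}\Big)\le\frac{101\,T}{K\sigma^2}\le\eta m^2.$$
This proves (∗), and hence
$$T^*\ge c\min\{n\kappa s^2,\ n^{3/2}s^2\}. \tag{13}$$

*Case (b).* Take $\Psi=0$ and $K=\kappa/C_1$, and suppose $T\le c\min\{Kn^2\sigma^2,n^2/\Lambda\}$.

Since $T\ge1$, we have $\sigma^{-2}\le\kappa n^2$. The first bound in (11) then gives $I(W;Y)\le CT\Lambda\le Ccn^2$. Apply Lemma 4 to the list of queries. Its length is less than $e^{m/2}$, so (7) holds for every entry. Hence $\operatorname{tr}(PFP)\le100T/(K\sigma^2)\le\eta m^2$, and
$$T^*\ge c\min\{n\kappa s^2,\ n^2/\Lambda\}. \tag{14}$$

*Case (c).* Take $K=\kappa/C_1$, and suppose
$$T\le c\min\{Kn^{3/2}\sigma\Lambda^{-3/2},\ n^2/\Lambda\}.$$
Since $T\ge1$, we have $\sigma^{-1}\le\kappa n^{3/2}$.

Let $C_2\ge1$ be an absolute constant chosen next. If $C_2\sigma\sqrt{n\Lambda}>1$, then for small $c$ we are in Case (b). Otherwise take $\Psi=\Psi_q$, choosing $q\ge0$ so that
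$$C_2\sigma\sqrt{n\Lambda}\le r_0^2\le4C_2\sigma\sqrt{n\Lambda}.$$
Then $r_0^2\ge\sigma$, so $\log(2/r_0)\le\Lambda$. Lemma 1 gives $E\|\Psi\|_*^2\le C/C_2^2$. Fix $C_2$ so that (8) holds.

As in Case (b), we have $I(W;Y)\le Ccn^2$. Put $\theta_0=0$, and apply Lemma 4 to the list of all *differences* $\theta_t-\theta_{t'}$, $0\le t,t'\le T$. Its length is less than $e^{m/2}$, so (7) again holds for every entry. For active indices, the vectors $g_t=\sqrt K\,Pv_t/10$ therefore satisfy
$$\|g_t\|\le\|p_t\|\le1,\qquad\|g_t-g_{t'}\|\le\|p_t-p_{t'}\|.$$
Lemma 3 is deterministic, so it applies to these adaptively chosen points. Together with (12), it gives
$$\operatorname{tr}(PFP)\le\frac{CTr_0^2\Lambda}{K\sigma^2}\le\frac{CT\sqrt n\,\Lambda^{3/2}}{K\sigma}\le\eta m^2.$$
This proves (∗), and hence
$$T^*\ge c\min\{n\kappa s\Lambda^{-3/2},\ n^2/\Lambda\}. \tag{15}$$

If $s\ge\Lambda^{-3/2}$, then (2) follows from (13) and (14). If $s<\Lambda^{-3/2}$, then (2) follows from (15), because $s^2\le s\Lambda^{-3/2}$ and $n^{3/2}s^2\le n^2/\Lambda$. ∎

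### 3.3 Proof of Theorem 2

The method runs in stages. A stage starts from a point $x_0$ with $E[J(x_0)]-J^*\le\gamma$, and returns a point whose expected error is at most $\gamma/2$.

Choose the increment $h$ by
$$\kappa h^2=\min\{\gamma/4,\ \sqrt n\,\sigma\}.$$
Let $f(w)$ be the average of $J$ over the ball of radius $h$ around $w$. Then $f$ is convex, its gradient is $\kappa$-Lipschitz, and $0\le f-J\le\kappa h^2/2\le\gamma/8$. The divergence theorem gives $E[g(w)]=\nabla f(w)$.

To bound the second moment of $g(w)$, put
$$D(a)=\frac{J(w+ha)-J(w-ha)}{2h}.$$
This function is odd. On the unit sphere its gradient has norm at most $\|\nabla f(w)\|+2\kappa h$. The Poincaré inequality on the sphere, $\operatorname{Var}D\le E\|\nabla D\|^2/(n-1)$, yields
$$ED^2\le\frac{4\|\nabla f(w)\|^2+16\kappa^2h^2}{n}.$$
The noise adds $\sigma^2/(2h^2)$ to the second moment of each difference quotient. Since the $a_i$ in (3) are orthonormal, the choice of $h$ gives
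$$E\|g(w)\|^2\le\rho\|\nabla f(w)\|^2+M, \tag{16}$$
where
$$\rho=\frac{4n}b,\qquad M=\frac\kappa b\Big(17n^{3/2}\sigma+\frac{2n^2\sigma^2}\gamma\Big).$$

Set
$$\tau=\min\Big\{\frac1{\rho\sqrt\kappa},\ \frac\gamma{8M}\Big\},\qquad N=\lceil9/\tau\rceil .$$
Starting from $\zeta_0=x_0$, perform $N$ iterations of
$$\begin{aligned}
w_k&=(1-\tau)x_k+\tau\zeta_k,\\
x_{k+1}&=w_k-\rho\tau^2g_k,\\
\zeta_{k+1}&=\zeta_k-\tau g_k,
\end{aligned}$$
where $g_k$ is a fresh estimate (3) at $w_k$. Return the average $\bar x$ of $x_0,\dots,x_{N-1}$.

Let $E_k$ denote expectation given the past. Smoothness and expansion of the square give
$$\begin{aligned}
E_kf(x_{k+1})&\le f(w_k)-\rho\tau^2\|\nabla f(w_k)\|^2+\tfrac12\kappa\rho^2\tau^4E_k\|g_k\|^2,\\
\tfrac12E_k\|\zeta_{k+1}-\theta^*\|^2&=\tfrac12\|\zeta_k-\theta^*\|^2-\tau\langle\nabla f(w_k),\zeta_k-\theta^*\rangle+\tfrac12\tau^2E_k\|g_k\|^2.
\end{aligned}$$
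Since $\tau(\zeta_k-\theta^*)=(1-\tau)(w_k-x_k)+\tau(w_k-\theta^*)$, convexity gives
$$\tau\langle\nabla f(w_k),\zeta_k-\theta^*\rangle\ge f(w_k)-(1-\tau)f(x_k)-\tau f(\theta^*).$$

Define $U_k=f(x_k)-J^*+\frac12\|\zeta_k-\theta^*\|^2\ge0$. Combine the last three relations, using (16) and $\kappa\rho^2\tau^2\le1$. The gradient terms cancel, leaving
$$E_kU_{k+1}\le U_k-\tau[f(x_k)-f(\theta^*)]+\tau^2M.$$
Strong convexity gives $EU_0\le17\gamma/8$. Summing over $k$, and using $J\le f$ and $f(\theta^*)\le J^*+\gamma/8$, we obtain
$$E[J(\bar x)]-J^*\le\frac{17\gamma}{8\tau N}+\tau M+\frac\gamma8\le\frac\gamma2 .$$

The number of measurements in the stage is
$$2bN\le C\Big(n\sqrt\kappa+\frac{\kappa n^{3/2}\sigma}\gamma+\frac{\kappa n^2\sigma^2}{\gamma^2}\Big).$$
Start at the origin, and run stages with $\gamma=\Delta,\Delta/2,\dots$ as long as $\gamma>\epsilon/3$. There are $O(\log(\Delta/\epsilon))$ stages, and the last two terms sum as geometric series. This gives (4). The bound on $T^*$ follows from Markov's inequality. ∎

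## 4 Conclusions

We have shown that noise in function values imposes a limit on acceleration that no algorithm can avoid. Up to logarithmic factors, the accelerated rate survives in high dimension exactly while $\sigma\le\epsilon/\sqrt{n\kappa}$. Beyond that level, the optimal cost grows linearly in $\sigma$ until it reaches the unaccelerated value $n\kappa$ at $\sigma=\epsilon/\sqrt n$, and quadratically thereafter. Block finite differences in a random frame, with momentum tuned to the noise, attain these rates for every block size. These are worst-case statements over the class (1), and they do not predict the behavior on a particular quadratic such as the one tested in [3].

Two gaps remain. One is the factor $\Lambda^{3/2}$ in the middle regime. The other is the range where both $\kappa>\sqrt n$ and $\kappa(s+s^2)>n$. There the measurements may suffice to learn the orientation of the tube, and our upper and lower bounds need not agree.
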